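# A Square-Root Law for 'Similarity Learning' IBL Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance-based learner uses labelled examples both to infer a similarity measure and to fill a case base. This paper determines the worst-case cost of the first task in terms of the size of the second. Suppose that there are $K$ candidate measures and $m$ cases, whose descriptions are known but whose labels are not. We show that $\Theta(\sqrt{m\ln K}/\epsilon)$ labelled examples are necessary and sufficient to construct a measure whose expected nearest neighbour error, once the cases are labelled, is within $\epsilon$ of that of the best candidate. This holds for every small $\epsilon\ge\sqrt{(\ln K)/m}$, with no assumption about the measures, the distribution or the noise. For the $k$-nearest neighbour rule and fixed small $\epsilon$, the answer is $\Theta(m^{k/(k+1)}(\ln K)^{1/(k+1)})$. The square-root saving is lost if the learner must return one of the candidates, or if it cannot see the descriptions.

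## 1 Introduction

An instance-based learning (IBL) algorithm [1] keeps its knowledge in two places: a case base and a similarity measure. Griffiths and Bridge [10] proposed that these 'constituents' be costed separately. For the algorithm *VS-CBR* [17] on monomial targets, they found evidence that the case base is the more expensive of the two, and they left open whether their approach extends to general learners. A similar conclusion has since been drawn from experiments with retrieval in language models [12]. The usual way of choosing a measure gives it no support, however, since each candidate is tested against a case base that has already been labelled.

This paper proves a general form of the conclusion. The number of labels needed for the similarity measure is the *geometric mean* of the number of cases and the number of bits that specify a candidate. The candidates may be arbitrary functions, and none of them need fit the data. The main obstacle is the presence of *hubs* [16], cases that are retrieved by many queries. The error of a candidate can depend almost entirely on a few hubs whose labels have not been seen, and then it cannot be estimated. Our learner competes with the best candidate nonetheless.

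The closest earlier work is that of Beretta, Harms and Koch [2]. For a noise-free concept that depends on $r$ of $N$ bits, they show that selecting the relevant bits takes $\Theta\big(\epsilon^{-1}(\sqrt{2^r\log\binom Nr}+\log\binom Nr)\big)$ examples. Their candidates are partitions, one of which is exactly right, so a single conflicting pair of examples eliminates a candidate. In contrast, we allow arbitrary measures and arbitrary noise. The price is that we use unlabelled descriptions and may return a modified candidate, and we prove that both are necessary.

Blum and Hu [3] estimate the nearest neighbour error of a *given* measure from a constant number of *chosen* labels, and they observe that $\Omega(\sqrt{m/\log m})$ random labels would be needed. We show that, for large families of measures, choosing the labels does not improve the square-root law. Kong and Valiant [13] estimate the best achievable error from sublinear samples for linear models, under distributional assumptions. To our knowledge, no bound sublinear in $m$ was previously known for general families of similarity measures. Techniques taken from elsewhere are credited where they are used.

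## 2 Definitions

An *example* is a pair $(X,Y)$ drawn from an unknown distribution $P$ on $D\times\{-1,1\}$. We call $X$ its *description* and $Y$ its *label*. The usual measurability conditions are assumed; they are automatic when $D$ is countable. The *error* of a hypothesis $h$ is $\mathrm{er}(h)=\Pr(h(X)\ne Y)$, and its *advantage* is $\mathbb E[Yh(X)]=1-2\,\mathrm{er}(h)$.

A *similarity measure* is any function $\sigma:D\times D\to\mathbb R$. It need not be symmetric or derive from a metric. The running example is the family of weighted measures on $\{0,1\}^N$,

$$\sigma_{w}(x,d)=\sum_{i=1}^N w_i\,\mathbf 1[x_i=d_i].\tag{1}$$

*VS-CBR* chooses among those with binary weights.

Fix an odd number $k\le m$. Given a *case base* $(d_1,y_1),\dots,(d_m,y_m)$, a query $x$ *retrieves* the set $\rho_\sigma(x)$ of the $k$ positions with the largest values of $\sigma(x,d_i)$. Ties go to the earlier position. The hypothesis $h_\sigma$ outputs the majority label of the retrieved cases. We write $R_m(\sigma)$ for its expected error when the $m$ cases are drawn independently from $P$.

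A *similarity learner* for a family $\Sigma$ of measures stores $n+m$ independent examples. It sees the first $n$, the *tuning sample* $T$, with their labels. It sees only the descriptions of the other $m$. It must then output, possibly at random, a similarity score between every query and every stored case. Only afterwards are the missing labels filled in, and the hypothesis $h$ is the $k$-nearest neighbour rule under these scores. In other words, $n$ labels decide which cases each query retrieves, and the other $m$ serve only as answers. The *regret* of the learner is

$$\mathbb E\,\mathrm{er}(h)-\inf_{\sigma\in\Sigma}R_m(\sigma).$$

Unless stated otherwise, $|\Sigma|=K\ge2$ and $\Lambda=\ln K$.

Two standard facts [5] are used throughout. Say that $V$ has *variance factor* $v$ if $\mathbb Ee^{\lambda V}\le e^{\lambda^2v/2}$ for all $\lambda\ge0$. If $V_1,\dots,V_M$ all have variance factor $v$, then

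$$\mathbb E\max_jV_j\le\sqrt{2v\ln M}.\tag{2}$$

Secondly, let $G$ be a function of $\nu$ independent variables, each of which can change it by at most $c$. Then $G-\mathbb EG$ has variance factor $\nu c^2/4$.

## 3 Instance-Based Learning Algorithm *H-CBR*

Both of our learners begin in the same way. Assume $n\ge3k$ and put

$$\nu=\lfloor n/3\rfloor,\qquad p=\min\{1,\nu/(2m)\}.$$

Take three disjoint parts of $T$, each of size $\nu$: a set $Q$ of test queries, a set $U$ (used only in Section 5), and a reserve. Form $I\subseteq\{1,\dots,m\}$ by including each position independently with probability $p$. The *working case base* consists of the $m$ unlabelled cases, with those in the positions $I$ replaced by distinct reserve examples. The learner knows all its descriptions, and knows $y_i$ for $i\in I$.

The learner can also *redirect* a query: in place of a retrieved case, it retrieves a tuning example with whichever label it wants.

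We analyse an idealised learner, for which the reserve never runs out and redirection is always possible. Its working case base is a sample from $P^m$ that is independent of $I$, $Q$ and $U$.

The idealisation costs little. The reserve runs out with probability at most $e^{-\nu/6}$, by the Chernoff bound. Redirection is possible unless some label occurs fewer than $k$ times in $T$, in which case the real learner always predicts the other label. A label of probability $\eta$ then contributes error at most $\eta\Pr(\mathrm{Bin}(n,\eta)<k)\le k/(n+1)$. The real and idealised learners therefore satisfy

$$\text{real regret}\le\text{idealised regret}+3k/\nu.\tag{3}$$

```
build the working case base (d_i, y_i), 1 ≤ i ≤ m
forall σ ∈ Σ
    forall 1 ≤ i ≤ m
        set b̂[σ,i] = (1/ν) · sum{ Y : (X,Y) ∈ Q, X retrieves i under σ }
    set S(σ) = sum{ |b̂[σ,i]| : 1 ≤ i ≤ m }
               − (2/p) · sum{ |b̂[σ,i]| : i ∈ I, y_i · b̂[σ,i] < 0 }
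set σ' = a maximiser of S
set θ = sqrt(2p/(νΛ)) and draw τ uniformly from [0,θ]
RETURN the measure that treats a query x as follows:
    let i be the position retrieved by x under σ'
    if |b̂[σ',i]| ≤ τ then retrieve case i
    else redirect x to the label sgn b̂[σ',i]
```

**Fig. 1. *H-CBR* Learning Algorithm for $k=1$.**

Figure 1 shows the learner for $k=1$, called *H-CBR* after its treatment of hubs. It works as follows:

- The test queries that retrieve a case vote on what its label ought to be. The net vote is $\hat b_i$.
- A candidate is first scored as if every case agreed with its vote.
- The score is reduced for each labelled case that disagrees, with weight $1/p$ to account for the unlabelled cases.
- Where the net vote is large, the learner follows the vote instead of the case.

The score is a 'doubly robust' estimate in the sense of [6]. It is unbiased, but it can be far too high when a hub has a bad label that has not been seen. Redirection repairs exactly those cases, so that the hypothesis nearly achieves the advantage that the score promised.

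## 4 Direct Analysis of *H-CBR*

The cost of the similarity measure is expressed by the following quantity.

**Definition 1. Sample Complexity of Similarity Learning.** $n_k(m,K,\epsilon)$ is the least $n$ such that, for every $D$ and every family of $K$ measures on $D$, some similarity learner has regret at most $\epsilon$ for every distribution $P$.

This section proves our main result.

**Theorem 2.** *If $K\ge2$ and $\sqrt{(\ln K)/m}\le\epsilon\le1/400$, then*

$$\frac1{300}\cdot\frac{\sqrt{m\ln K}}{\epsilon}\;\le\;n_1(m,K,\epsilon)\;\le\;100\cdot\frac{\sqrt{m\ln K}}{\epsilon}.$$

At the smallest permitted $\epsilon$, the cost reaches the order of $m$. The upper bound holds for each working case base separately, however its labels are arranged.

**Proposition 3.** *For every fixed working case base, the hypothesis $h$ of the idealised H-CBR satisfies*

$$\mathbb E\,\mathrm{er}(h)\le\min_{\sigma\in\Sigma}\mathrm{er}(h_\sigma)+5\sqrt{\frac{\Lambda}{p\nu}}.$$

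*Proof.* For a candidate $\sigma$, let $b_i=\mathbb E[Y\mathbf 1[i\in\rho_\sigma(X)]]$, which is the mean of $\hat b_i$. The advantage of $h_\sigma$ is $A(\sigma)=\sum_ib_iy_i$. Put $v_i=|\hat b_i|\,\mathbf 1[y_i\hat b_i<0]$. Averaging the score over $I$ gives $\sum_i(|\hat b_i|-2v_i)=\sum_i\hat b_iy_i$. Hence $\mathbb ES(\sigma)=A(\sigma)$, and

$$\mathbb ES(\sigma')\ge\max_\sigma A(\sigma).\tag{4}$$

Suppose that $\sigma$ is used with redirection. Averaged over $\tau$, the prediction for a query that retrieves $i$ is $F(\hat b_i,y_i)$, where

$$F(u,y)=y+\min\{1,|u|/\theta\}\,(\operatorname{sgn}u-y).$$

This function has values in $[-1,1]$ and is $(2/\theta)$-Lipschitz in $u$. The true and empirical advantages of the redirected rule are

$$A'(\sigma)=\sum_ib_iF(\hat b_i,y_i),\qquad \hat A'(\sigma)=\sum_i\hat b_iF(\hat b_i,y_i).$$

We compare $S$ with $\hat A'$, and then $\hat A'$ with $A'$.

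For the first comparison, fix $Q$. The definition of $F$ gives $\hat b_iF(\hat b_i,y_i)=|\hat b_i|-2v_i(1-v_i/\theta)_+$. With $z_i=2v_i/\theta$, it follows that

$$\frac p\theta\,(S-\hat A')=\sum_i\Big(p\,z_i(1-z_i/2)_+-z_i\mathbf 1[i\in I]\Big).$$

For $z\ge0$ we have $1-e^{-z}\ge z(1-z/2)_+$, so

$$\mathbb Ee^{-z\mathbf 1[i\in I]}=1-p(1-e^{-z})\le e^{-pz(1-z/2)_+}.$$

By independence, $\mathbb E\exp\big(\frac p\theta(S-\hat A')\big)\le1$. Summing over the candidates and applying Jensen's inequality gives

$$\mathbb E\max_\sigma\big(S(\sigma)-\hat A'(\sigma)\big)\le\theta\Lambda/p.\tag{5}$$

For the second comparison, put $e_i=\hat b_i-b_i$. The two properties of $F$ give

$$\hat A'-A'=\sum_ie_iF(\hat b_i,y_i)\le G,\qquad G=\sum_ie_iF(b_i,y_i)+\sum_i2|e_i|\min\{1,|e_i|/\theta\}.$$

The first sum in $G$ has mean zero. Also $\sum_i\mathbb Ee_i^2\le\nu^{-1}\sum_i\Pr(i\in\rho_\sigma(X))=1/\nu$, so $\mathbb EG\le2/(\theta\nu)$.

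The function $G$ is $5$-Lipschitz in each $e_i$, and changing one test query moves the vector $e$ by at most $2/\nu$ in $\ell_1$ norm. Thus $G-\mathbb EG$ has variance factor $25/\nu$, and (2) gives

$$\mathbb E\max_\sigma\big(\hat A'(\sigma)-A'(\sigma)\big)\le\frac2{\theta\nu}+\sqrt{\frac{50\Lambda}\nu}.\tag{6}$$

Combining (4)–(6), with $\theta=\sqrt{2p/(\nu\Lambda)}$ and $p\le1$, we obtain

$$\mathbb EA'(\sigma')\ge\max_\sigma A(\sigma)-7\sqrt2\,\sqrt{\Lambda/(p\nu)}.$$

A difference in error is half the difference in advantage. ∎

Since $1/(p\nu)=\max\{1/\nu,2m/\nu^2\}$, the regret is $O(\sqrt{(m+n)\Lambda}/n)$. Infinite families can be reduced to finite ones in the usual way.

**Corollary 4.** *Suppose that the sets $\{(x,d,d'):\sigma(x,d)>\sigma(x,d')\}$, $\sigma\in\Sigma$, form a class of VC dimension at most $V$, where $V\ge1$. Then, for $k=1$, some similarity learner has regret*

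$$O\Big(\sqrt{(m+n)V\ln(m+n)}\,\big/\,n\Big).$$

*Proof.* Apply Section 3 to half of the tuning sample, and take $\nu$ descriptions $U'$ from the other half. Fix the working case base and any $\sigma^*\in\Sigma$. Retrieval for one query is determined by $m^2$ comparisons. By Sauer's lemma, $\Sigma$ therefore has at most $\Gamma=(2\nu m^2+1)^V$ retrieval patterns on any $2\nu$ queries. Keep one representative of each pattern on $U'$.

The representative of $\sigma^*$ retrieves differently from $\sigma^*$ on a set that $U'$ misses. By the double-sampling bound of [4], for $u\ge8/\nu$ this set has measure above $u$ with probability at most $2\Gamma2^{-u\nu/2}$. Its expected measure is thus $O((\ln\Gamma)/\nu)$. The representatives do not depend on $Q$ or $I$, so Proposition 3 applies to them with $\Lambda=\ln\Gamma$. ∎

For the measures (1) with real weights, the comparisons are homogeneous linear inequalities in $w$, so $V\le N$. For Mahalanobis measures on $\mathbb R^N$, similarly, $V\le N(N+1)/2$.

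The lower bound must cover learners that combine the candidates in any way. We hide a good candidate $J$ among the others. The next lemma shows that $J$ is hard to identify, and that no single case is a good match under many candidates at once.

**Lemma 5.** *Let $J$ be uniform on $\{1,\dots,K\}$, let $O$ be an observation, and put $w_j=\Pr(J=j\mid O)$ and $w^*=\max_jw_j$.*

*(a) Suppose that the law of $O$ given $J=j$ has density $L_j$ with respect to a distribution $P_0$, and that $\mathbb E_0L_j^2\le1+\chi$ for all $j$. Then $\mathbb Ew^*\le1/K+\sqrt{\chi/K}$.*

*(b) Let $\xi_{ij}$, for $i\le m$ and $j\le K$, be indicator variables with $\mathbb E[\xi_{ij}\xi_{ij'}\mid O]\le\eta^2$ whenever $j\ne j'$. Then $\mathbb E\max_i\sum_jw_j\xi_{ij}\le\mathbb Ew^*+\eta\sqrt m$.*

*Proof.* (a) We have $\mathbb Ew^*=K^{-1}\mathbb E_0\max_jL_j$ and $\max_jL_j\le1+(\sum_j(L_j-1)^2)^{1/2}$. Apply Jensen's inequality.

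(b) Let $Z_i=\sum_jw_j\xi_{ij}$ and $V_i=\sum_{j\ne j'}w_jw_{j'}\xi_{ij}\xi_{ij'}$. Then $Z_i^2\le w^*Z_i+V_i$, so $Z_i\le w^*+\sqrt{V_i}$. Finally, $\mathbb E\max_i\sqrt{V_i}\le(\sum_i\mathbb EV_i)^{1/2}\le\eta\sqrt m$. ∎

The hard family can be taken from the measures that *VS-CBR* itself uses.

**Proposition 6.** *Let $k=1$, $m\ge10^5$, $0<\beta\le1$, $n\le m/300$ and $n\beta^2\le\sqrt{m\Lambda/40}$. There are $K$ measures of the form (1), with binary weights, for which every similarity learner has regret at least $\beta^2/20$ on some $P$ with uniformly distributed descriptions. If $\beta=1$, this $P$ is noise-free.*

*Proof.* Let $q$ be a power of two with $m/8<q\le m/4$. A description $x=(x_1,\dots,x_K)$ consists of $K$ blocks of $\log_2q$ bits. The measure $\sigma_j$ has weight 1 on block $j$ and weight 0 elsewhere. Choose $J$ uniformly, and choose a uniformly random function $f$ from the $q$ block values to $\{-1,1\}$. Let $X$ be uniform, with $\mathbb E[Y\mid X]=\beta f(X_J)$. We bound the regret averaged over $J$ and $f$.

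Under $\sigma_J$, a query retrieves a case with the same $J$-th block if one exists. The mean advantage is $\beta^2$ in that event and zero otherwise. Overall it is at least $(1-e^{-4})\beta^2>0.98\beta^2$.

Now fix the learner's random choices and let $O$ be its input. For a new query $X$, let $c_j$ be the number of tuning examples whose $j$-th block is $X_j$. Let $\xi_{ij}$ indicate that the $j$-th block of the $i$-th unlabelled case is $X_j$. Condition on $O$, $X$ and $J=j$. The retrieved case is then fixed, and there are two possibilities.

- It is the unlabelled case $i$. The advantage is at most $\beta^2$. It is zero if $\xi_{ij}=c_j=0$, since $f(X_j)$ is then a fair coin independent of the retrieved label.
- It is a tuning example, so the prediction is fixed. For $\beta<1$, the posterior mean of $f(X_j)$ has absolute value at most $\tanh(c_j\operatorname{artanh}\beta)\le c_j\beta$. The bound $c_j\beta$ also holds for $\beta=1$. The advantage is thus at most $c_j\beta^2$.

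We have $\mathbb E[c_j\mid O]=n/q$, and Lemma 5(b) applies with $\eta=1/q$. The mean advantage of the learner is therefore at most

$$\beta^2\big(\mathbb Ew^*+\sqrt m/q+n/q\big)\le\beta^2(\mathbb Ew^*+0.06).\tag{7}$$

To bound $\mathbb Ew^*$, we use a second-moment calculation familiar from uniformity testing [15]. Let $P_0$ label the tuning sample with fair coins. Then $L_j=\mathbb E_f\prod_{(X,Y)\in T}(1+\beta Yf(X_j))$. Let $f'$ be an independent copy of $f$, and put $u=q^{-1}\sum_af(a)f'(a)$. Then

$$\mathbb E_0L_j^2=\mathbb E(1+\beta^2u)^n\le\mathbb Ee^{n\beta^2u}\le e^{n^2\beta^4/(2q)}\le K^{1/10}\le1+K/10.$$

Lemma 5(a) gives $\mathbb Ew^*\le\frac12+\sqrt{1/10}<0.82$. The advantage of the learner is thus at most $0.88\beta^2$, and its mean regret is at least $\beta^2/20$. ∎

*Proof of Theorem 2.* The hypotheses imply $m\ge\Lambda/\epsilon^2>10^5$. Take $n=3\nu$ with $\nu=\lceil30\sqrt{m\Lambda}/\epsilon\rceil$. Then $\nu\ge30\Lambda/\epsilon^2$, and so $\Lambda/(p\nu)\le\epsilon^2/30$. Proposition 3 and (3) give regret at most $5\epsilon/\sqrt{30}+3/\nu<\epsilon$.

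Conversely, if $n\le\sqrt{m\Lambda}/(300\epsilon)$, then Proposition 6 applies with $\beta^2=40\epsilon$ and gives regret at least $2\epsilon$. ∎

## 5 Direct Analysis of the $k$-Nearest Neighbour Rule

When several cases are retrieved, a test query can be checked only if all their labels are known. This happens for about $\nu p^k$ queries. Equating that number with $\Lambda$ suggests the following result.

**Theorem 7.** *For each odd $k\ge3$ there are positive constants $c_k$, $\epsilon_k$ and $K_k$ such that, whenever $K_k\le K\le e^m$ and $0<\epsilon\le\epsilon_k$,*

$$c_k\,m^{\frac k{k+1}}(\ln K)^{\frac1{k+1}}\;\le\;n_k(m,K,\epsilon)\;\le\;\frac{Ck^4}{\epsilon^2}\,m^{\frac k{k+1}}(\ln K)^{\frac1{k+1}}.$$

*Here $C$ is an absolute constant.*

### 5.1 Learning the Similarity Measure

A query may now retrieve cases of very different popularity, and the best label for one hub depends on the labels of others. We therefore sort the cases into levels and search over all labellings of the popular ones.

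This adapts the 'daisy' arguments used for local algorithms [7] [8]. In particular, property (8) below is modelled on the spreadness argument of Goldberg, Gur and Saraogi [8], who also use inverse-probability weights in [9]. In [8], one set of popular elements serves most of the queries. Here each query has its own level, which gives the exact exponent.

We need a weighted form of Janson's inequality [11], and include its proof.

**Lemma 8.** *Let $Z=\sum_t\zeta_t$, where $\zeta_t=c_t\mathbf 1[W_t\subseteq I]$ for fixed sets $W_t$ and constants $c_t\ge0$. Then $\mathbb EZ-Z$ has variance factor*

$$\Delta=\sum_{(t,t'):\,W_t\cap W_{t'}\ne\emptyset}\mathbb E[\zeta_t\zeta_{t'}].$$

*Proof.* Let $\psi(\lambda)=\mathbb Ee^{-\lambda Z}$ for $\lambda\ge0$. For each $t$, write $Z=Z_t'+Z_t''$, where $Z_t'$ contains the terms whose sets meet $W_t$. Both parts are increasing in $I$, and $Z''_t$ is independent of the event $W_t\subseteq I$. Harris's inequality [5], applied conditionally on that event, gives

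$$\mathbb E[\zeta_te^{-\lambda Z}]\ge\mathbb E[\zeta_te^{-\lambda Z_t'}]\,\mathbb Ee^{-\lambda Z_t''}\ge\big(\mathbb E\zeta_t-\lambda\mathbb E[\zeta_tZ_t']\big)\psi(\lambda).$$

Summing over $t$ gives $-(\ln\psi)'\ge\mathbb EZ-\lambda\Delta$. Now integrate from 0 to $\lambda$. ∎

**Proposition 9.** *Let $\alpha=(\Lambda/(\nu p^k))^{1/(k+1)}$. There is an idealised learner whose hypothesis $h$ satisfies, for every fixed working case base,*

$$\mathbb E\,\mathrm{er}(h)\le\min_{\sigma\in\Sigma}\mathrm{er}(h_\sigma)+9k^2\sqrt\alpha.$$

*Proof.* We may assume $k\alpha\le1$, since otherwise the bound is trivial. Put $B_r=\Lambda(\alpha p)^{-r}$, so that $\Lambda=B_0\le\dots\le B_k=\alpha\nu$. The objects below are defined separately for each candidate $\sigma$.

*Levels.* Let $u_i$ and $g_i$ count the queries in $U$ and in $Q$, respectively, that retrieve position $i$. Define $H_0=\emptyset$ and

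$$H_r=\{i:u_i>\nu/B_r\}\qquad(1\le r\le k).$$

These sets increase with $r$, and $|H_r|\le kB_r$.

The *level* of a query $x$ is the largest $r\in\{0,\dots,k\}$ with $|\rho_\sigma(x)\cap H_r|\ge r$. For that $r$, put $W(x)=\rho_\sigma(x)\setminus H_r$. Maximality of $r$ implies that $|W(x)|=k-r$, and that

$$\text{every subset of }W(x)\text{ of size }s\ge1\text{ has an element outside }H_{r+s}.\tag{8}$$

An *edit* is a tuple $a=(a_0,\dots,a_k)$ with $a_r\in\{-1,1\}^{H_r}$. On a query $x$ of level $r$, the hypothesis $h_{\sigma,a}$ takes the majority of the true labels on $W(x)$ and the labels $a_r$ on the other retrieved positions. It can be implemented by redirection. The edit that copies the true labels gives $h_\sigma$ itself.

*The learner.* Call position $i$ *overloaded* if, for some $r\ge1$, we have $i\notin H_r$ and $g_i>2\nu/B_r$. A test query is *regular* if it retrieves no overloaded position. Let $\phi(\sigma)$ be the fraction of $Q$ that is not regular, and define

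$$Z_r(\sigma,a_r)=\frac1{\nu p^{k-r}}\sum_{\substack{(X,Y)\in Q\\ \text{regular, of level }r}}\mathbf 1[h_{\sigma,a}(X)\ne Y]\;\mathbf 1[W(X)\subseteq I].$$

Every term can be computed from the known labels. The learner returns the hypothesis $h_{\sigma,a}$ that minimises

$$Z(\sigma,a)=\phi(\sigma)+\sum_{r=0}^kZ_r(\sigma,a_r).$$

Write $\widehat{\mathrm{er}}$ for error on $Q$, and $\mathbb E_I$ for expectation over $I$ alone. For every fixed pair $(\sigma,a)$,

$$\widehat{\mathrm{er}}(h_{\sigma,a})\le\mathbb E_IZ(\sigma,a)\le\widehat{\mathrm{er}}(h_{\sigma,a})+\phi(\sigma).\tag{9}$$

*The minimum score is small.* If $u_i\le t$ and $g_i>2t$, then $g_i\le2(g_i-u_i)^2/t$. The counts $g_i$ and $u_i$ are independent binomials with the same parameters, so $\sum_i\mathbb E(g_i-u_i)^2\le2k\nu$. Taking $t=\nu/B_r$ and summing over $r$ gives $\mathbb E\phi(\sigma)\le4k^2B_k/\nu=4k^2\alpha$. Apply (9) to the best candidate, with the edit that copies the true labels. This gives

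$$\mathbb E\min_{\sigma,a}Z(\sigma,a)\le\min_\sigma\mathrm{er}(h_\sigma)+4k^2\alpha.\tag{10}$$

*No score is much too small.* Fix $U$, $Q$ and $r<k$, and apply Lemma 8 to $Z_r(\sigma,a_r)$. Two terms whose sets have intersection $R\ne\emptyset$ contribute at most $p^{-|R|}/\nu^2$ to $\Delta$.

Let $X$ be a regular query of level $r$, and let $R\subseteq W(X)$ have size $s\ge1$. By (8), some position in $R$ is retrieved by at most $2\nu/B_{r+s}$ test queries. Consequently,

$$\Delta\le\frac1\nu\sum_{s=1}^{k-r}\binom ksp^{-s}\frac{2\nu}{B_{r+s}}\le\frac2{B_r}\big((1+\alpha)^k-1\big)\le\frac{4k\alpha}{B_r}.$$

The logarithm of the number of pairs $(\sigma,a_r)$ is at most $\Lambda+kB_r\le2kB_r$. The factors $B_r$ therefore cancel in (2), leaving $\mathbb E\max(\mathbb E_IZ_r-Z_r)\le4k\sqrt\alpha$. Since $Z_k$ does not depend on $I$, (9) yields

$$\mathbb E\max_{\sigma,a}\big(\widehat{\mathrm{er}}(h_{\sigma,a})-Z(\sigma,a)\big)\le4k^2\sqrt\alpha.\tag{11}$$

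*Generalisation.* Given $U$, the hypotheses $h_{\sigma,a}$ do not depend on $Q$. The logarithm of their number is at most $\Lambda+k^2B_k\le2k^2\alpha\nu$. By (2), with variance factor $1/(4\nu)$,

$$\mathbb E\max_{\sigma,a}\big(\mathrm{er}(h_{\sigma,a})-\widehat{\mathrm{er}}(h_{\sigma,a})\big)\le k\sqrt\alpha.\tag{12}$$

Adding (10)–(12) proves the proposition. ∎

For the upper bound in Theorem 7, take $\nu=\lceil400k^4\epsilon^{-2}m^{k/(k+1)}\Lambda^{1/(k+1)}\rceil$. If $\nu\le2m$, then $\alpha\le\epsilon^2/(200k^4)$, and Proposition 9 with (3) gives regret at most $\epsilon$.

If $\nu>2m$, then all the working labels are known, and the learner simply minimises $\widehat{\mathrm{er}}(h_\sigma)$. Its regret is at most $\sqrt{\Lambda/(2\nu)}$, which is below $\epsilon$ because $\Lambda\le m$.

### 5.2 A Matching Lower Bound

To show that the exponent is exact, we use targets for which $k$ labels together determine an answer, while fewer reveal nothing about it. The next result completes the proof of Theorem 7.

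**Proposition 10.** *For each odd $k\ge3$ there are positive constants $c_k$, $\epsilon_k$ and $K_k$ with the following property. If $K_k\le K\le e^m$ and $n\le c_km^{k/(k+1)}\Lambda^{1/(k+1)}$, then there are $K$ measures for which every similarity learner has regret greater than $\epsilon_k$ on some noise-free $P$.*

*Proof.* For $z$ uniform on $\{-1,1\}^k$, put

$$\mu=\mathbb E\Big[\mathrm{maj}(z)\prod_lz_l\Big]=(-1)^{(k-1)/2}\binom{k-1}{(k-1)/2}2^{1-k},\qquad\gamma=|\mu|\,\frac{k!}{k^k}>0.$$

Let $q=\lfloor m/M_k\rfloor$, where $M_k$ is chosen below. There are two kinds of description. An *atom* is an element of $[q]=\{1,\dots,q\}$. A *compound* is an array $(x_{jl})\in[q]^{K\times k}$. The *$j$-support* of an atom is the atom itself, and that of a compound is $\{x_{j1},\dots,x_{jk}\}$. Let $\sigma_j(x,d)$ be 1 if $d$ is an atom in the $j$-support of $x$, and 0 otherwise.

Choose $J$ and $f:[q]\to\{-1,1\}$ uniformly. With probability $1/2$, an example is a uniform atom $a$ with label $f(a)$. Otherwise it is a uniform compound with label $\operatorname{sgn}(\mu)\prod_lf(x_{Jl})$.

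Choose $M_k$ so large that a given atom occurs fewer than $k$ times among $m$ examples with probability at most $\gamma/20$. Since $m\ge\ln K_k$, a large $K_k$ makes $m$ and $q$ as large as required. Since $n\le c_km$, a small $c_k$ makes $n/q$ as small as required.

*The candidate $\sigma_J$.* Its advantage on atoms is at least $1-\gamma/10$. Except with probability $\gamma/20+k^2/q\le\gamma/10$, a compound query has $k$ distinct atoms in its $J$-support, and at least $k$ cases are copies of them. The retrieved cases are then independent uniform choices among these atoms.

With probability $k!/k^k$ every one of the atoms is retrieved, and the mean advantage is $|\mu|$. Otherwise one factor of the label is independent of the prediction, and the mean advantage is zero. The advantage on compounds is therefore at least $\gamma-2(\gamma/10)=4\gamma/5$.

*The learner.* Fix its random choices, and condition on its input $O$, a compound query $X$ and $J=j$. Suppose that $X_{j1}$ occurs only once in row $j$, and that it lies in the $j$-support of no tuning example and no retrieved case. Negating $f(X_{j1})$ then preserves the posterior and the prediction, but negates the label. The advantage is zero.

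Let $\xi_{ij}$ indicate that $X_{j1}$ lies in the $j$-support of unlabelled case $i$. Lemma 5(b) applies with $\eta=k/q$. Since $k$ cases are retrieved, the advantage on compounds is at most

$$k(n+1)/q+k\big(\mathbb Ew^*+k\sqrt m/q\big).\tag{13}$$

Let $P_0$ label the atoms of $T$ by $f$ and its compounds by fair coins. Condition on the atoms in $T$ and their labels, and let $n'\le n$ be the number of compounds. The conditional second moment of $L_j$ is $\mathbb E(1+u^k)^{n'}$. Here $u=q^{-1}\sum_af(a)f'(a)$, and $f,f'$ are independent uniform extensions of the observed labels.

The observed atoms contribute at most $n/q$ to $u$. The others contribute a symmetric variable $u'$ with variance factor $1/q$. As $|u'|\le1$, we have $|u|^k\le2^{k-1}((n/q)^k+u'^2)$. Writing $e^{\lambda u'^2}$ as a Gaussian average of exponentials in $u'$ gives $\mathbb Ee^{\lambda u'^2}\le(1-2\lambda/q)^{-1/2}$ for $0\le\lambda<q/2$. For small $c_k$, therefore,

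$$\mathbb E_0L_j^2\le\exp\big(2^{k-1}n^{k+1}/q^k\big)\,(1-2^kn/q)^{-1/2}\le2\sqrt K.$$

Lemma 5(a) gives $\mathbb Ew^*\le1/K+\sqrt2K^{-1/4}$. Hence (13) is at most $\gamma/5$ when $K_k$ is large and $c_k$ is small.

The learner gains at most $\gamma/10$ in advantage on atoms, and loses at least $3\gamma/5$ on compounds. Its mean regret is at least $\gamma/8$, so we may take $\epsilon_k=\gamma/10$. ∎

## 6 Constituent Analysis of *H-CBR*

We now return to $k=1$ and consider two questions about the resources used in Theorem 2.

1. Could either constituent manage with fewer labels if the learner chose which examples to label?
2. Does the similarity measure really need both redirection and the unlabelled descriptions?

### 6.1 Choosing the Examples to Label

Consider the family of Proposition 6 with $\beta=1$. The best candidate has mean error below $0.01$. Any hypothesis built from $\ell$ labels in total has mean error at least $(1-\ell/q)/2$, even if $J$ is known and the labels are chosen, because it has seen $f$ at no more than $\ell$ points. Populating the case base thus requires $\Omega(m)$ labels.

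For the similarity measure, chosen labels do help when $K$ is small, since each candidate can be tested as in [3]. For large families the benefit disappears.

**Proposition 11.** *There is a constant $c>0$ such that the following holds for all large $m$. Let $m^2\le K\le e^m$ and $n\le c\sqrt{m\Lambda}$. Allow the learner to choose, adaptively, which $n$ of its $n+m$ stored examples are labelled. On the family of Proposition 6 with $\beta=1$, its worst-case regret is still at least $0.4$.*

*Proof.* Take $c\le1/300$, so that $n\le m/300$. The derivation of (7) remains valid when the chosen examples are regarded as the tuning sample. It is therefore enough to show that $\mathbb Ew^*\to0$ as $m\to\infty$.

Let $B=\lfloor\frac14\log_2K\rfloor$. For a set $S$ of $n$ stored examples, the number of *repeats* in block $j$ is $n$ minus the number of distinct values that the block takes on $S$. Let $N_S$ count the blocks with at least $B$ repeats. For fixed $S$ the blocks are independent, and each is counted with probability at most

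$$\binom nB(n/q)^B\le\Big(\frac{en^2}{qB}\Big)^B\le8^{-B},$$

provided that $c$ is small. Thus $\mathbb E2^{N_S}\le\exp(K8^{-B})$. There are at most $2^{2m}$ sets $S$, so Jensen's inequality gives $\mathbb E\max_SN_S\le2m+2K8^{-B}$.

Fix the descriptions and the learner's random choices, and let $P_0$ answer its requests with fair coins. Let $\hat\jmath$ be a posterior mode of $J$, defined arbitrarily on impossible sequences of answers. Let $E_j$ be the event that $\hat\jmath=j$ or that block $j$ reaches $B$ repeats among the chosen examples.

Stop the sequence of answers when block $j$ reaches $B$ repeats, or at the end. The stopped sequence determines $E_j$, and its probability given $J=j$ is at most $2^B$ times its probability under $P_0$. At most $1+\max_SN_S$ of the events $E_j$ hold together. Averaging over $j$ and the descriptions gives

$$\mathbb Ew^*=\Pr(\hat\jmath=J)\le\frac{2^B}K\big(1+2m+2K8^{-B}\big)\le(2m+1)K^{-3/4}+2\cdot4^{-B}.$$

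This tends to zero because $K\ge m^2$. ∎

### 6.2 Redirection and Unlabelled Descriptions

If either resource is withdrawn, the similarity measure can cost as much as the case base, even with two candidates.

**Proposition 12.** *Let $m\ge10^4$ and $n\le m/1000$. For each of the following classes, there is a pair of measures on which every learner in the class has worst-case regret at least $1/10$:*

*(a) learners that apply one of the candidates, unmodified, to the stored cases;*

*(b) learners that score each unlabelled case by a function of the query and that case's description, where this function and the scores of the tuning examples are chosen from $T$ alone.*

*Proof.* Both constructions have four hubs, each of probability $5/m$. The remaining probability is uniform on $M=1000(n+m)$ *ordinary* points. The good candidate $J$ is uniform on $\{1,2\}$. With probability at least $0.98$, $T$ contains no hub. A given hub is missing from the $m$ cases with probability at most $e^{-5}$.

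(a) Call the hubs $d_j^s$, for $j\in\{1,2\}$ and $s=\pm1$. Give the ordinary points fixed labels. Under $\sigma_j$, an ordinary point with label $s$ is most similar to $d_j^s$. The hub $d_j^s$ has label $s$ if $j=J$, and label $-s$ otherwise.

Then $R_m(\sigma_J)\le e^{-5}+20/m<0.01$. When $T$ contains no hub, the input is independent of $J$. The learner therefore chooses the wrong candidate with probability at least $0.49$, and its expected error is at least $0.49-0.01$.

(b) A hub is now a triple $(j,s,v)$ with $v\in\mathbb Z^M$, and its label is $s$. For ordinary $x$, let $\sigma_j(x,(j,s,v))=v(x)$. All other values of $\sigma_j$ are $-1$.

Choose $g_1,g_2\in\{-1,1\}^M$ and $u_1,u_2\in\{1,\dots,800\}^M$ uniformly. The four hubs of positive probability are $(j,+1,u_j)$ and $(j,-1,u_j-g_j)$, for $j=1,2$. An ordinary point $x$ has label $g_J(x)$. The measure $\sigma_J$ classifies $x$ correctly whenever its two hubs are stored, so $R_m(\sigma_J)\le2e^{-5}+20/m<0.016$.

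With probability at least $0.95$, $T$ contains no hub, all four hubs are stored, and the query $X$ is an ordinary point that is not stored. On this event, condition on $X$, the positions of the hubs, the stored ordinary points with their labels, and the learner's random choices. The scoring function is now fixed.

Write $u=(u_1,u_2)$ and $g=(g_1,g_2)$. Order the stored cases by score, breaking ties by position. The best score–position pair of a positive case is a function $A(u)$. That of a negative case is a function $B(u-g)$. The prediction is $+1$ exactly when $A(u)>B(u-g)$.

Consider the following four situations, each of conditional probability $1/8$.

| Situation | $J$ | $(g_1(X),g_2(X))$ | Label of $X$ |
|---|---|---|---|
| 1 | 1 | $(+,-)$ | $+$ |
| 2 | 1 | $(-,+)$ | $-$ |
| 3 | 2 | $(-,+)$ | $+$ |
| 4 | 2 | $(+,-)$ | $-$ |

Couple their vectors $g^1,\dots,g^4$ so that $g^1$ and $g^2$ agree away from $X$, as do $g^3$ and $g^4$. Then $g^1-g^2+g^3-g^4=0$. Use $u$ in situations 1 and 4, and $u'=u-g^1+g^2$ in situations 2 and 3. If all four predictions were correct, we would have

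$$A(u)>B(u-g^1)=B(u'-g^2)>A(u')>B(u'-g^3)=B(u-g^4)>A(u),$$

which is impossible.

The vector $u'$ is obtained by shifting two coordinates of $u$ by $\pm2$. Its law is therefore within $4/800$ of that of $u$ in total variation, and the four conditional error probabilities sum to at least $0.99$. The expected error is at least $0.95\cdot0.99/8>0.117$, so the regret exceeds $1/10$. ∎

## 7 Conclusions

Section 4 showed that a similarity measure for $m$ cases can be learnt from $\Theta(\sqrt{m\ln K}/\epsilon)$ labels in the worst case. Binary feature weights and uniform descriptions already attain the lower bound. Section 5 showed that retrieving $k$ cases raises the exponent of $m$ to $k/(k+1)$. Section 6 then showed that the case base can require $\Omega(m)$ labels, and identified the resources on which the saving depends.

These results support two general conclusions about instance-based learners:

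1. At any fixed accuracy and fixed $k$, the similarity measure needs only a vanishing fraction of the $m$ labels whenever $\ln K=o(m)$. The imbalance observed in [10] therefore does not depend on monomial targets or on the absence of noise.
2. Learning a good measure can be much easier than identifying the best candidate. With two candidates, the first task needs $O(\sqrt m)$ labels, while the second can need $\Omega(m)$.

Our bounds concern expected error and count only labels. The learners search the whole family of candidates, and for $k\ge3$ they also search over edits. It remains open which natural families admit efficient learners with the same guarantees. The exact dependence on $\epsilon$ and $k$ in Theorem 7 is also open.
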